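# No Arbitrage with One Non-Linear Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borri, Chetverikov, Liu, and Tsyvinski (2024) model excess returns as $r_{it}=h(f_t\lambda_i)+\varepsilon_{it}$ and estimate the link $h$ by a polynomial. We ask when a large market with these returns is free of arbitrage. With a nonzero polynomial link of degree $K$, it never is once the loadings take $K+1$ values. With any link, if the loadings are as dispersed as the factor, positive risk premia or positive betas imply arbitrage. When the factor and the loadings fill $(0,1]$, we find all arbitrage-free links: they are Müntz series in the functions $x^\sigma\cos(\omega\log x+\theta)$ with $\omega\neq0$. For a uniform factor, the maximal Sharpe ratio is an explicit product over the exponents. These functions also yield a Kolmogorov-Arnold representation that preserves the stochastic discount factor at every loading.

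## 1 Introduction

Absence of arbitrage is the weakest restriction that finance places on a model of returns. In this paper, we work out what it requires of the HFL model of Borri, Chetverikov, Liu, and Tsyvinski (2024), henceforth BCLT:

$$r_{it}=h(f_t\lambda_i)+\varepsilon_{it}.\tag{1}$$

Here $r_{it}$ is an excess return, $f_t\in(0,1]$ is a common factor, $\lambda_i\in(0,1]$ is a loading, $\varepsilon_{it}$ is noise, and $h$ is an unknown link. BCLT deduce from the Kolmogorov-Arnold theorem that every continuous factor model can be written in this form. They estimate $h$ by a polynomial, a quartic in their application, and report a close fit to average returns. They do not ask whether the model admits arbitrage.

The generality of the model does not settle this question. The Kolmogorov-Arnold argument reproduces models with and without arbitrage alike, and it pins down $h$ only on a Cantor set. The estimator uses a smooth link and lets factors and loadings range over an interval. We obtain four results.

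First, the estimated specification always admits arbitrage in a large market. If $h$ is a nonzero polynomial of degree $K$, then $K+1$ distinct loadings suffice to build a zero-cost portfolio with a strictly positive payoff. Under a mild condition on the loadings, the conclusion extends to every nonzero link covered by the convergence theorem of BCLT.

Second, part of the difficulty lies in the product $f\lambda$ itself. Suppose that the support of the loadings contains a rescaled copy of the support of the factor. Then, for any link, a suitably weighted cross-section of risk premia has the same distribution as the return on a zero-cost portfolio. So does every cross-section of betas. Premia and betas therefore cannot all be positive. For interval supports, the threshold is exact: it occurs when $\log\lambda$ and $\log f$ have ranges of equal length.

Third, we classify the arbitrage-free links when the loadings fill $(0,1]$. They are the limits of combinations of powers $x^s$ whose exponents satisfy a Müntz condition and are all *non-real*. The answer is the same for a wide class of factor distributions, and it excludes every nonzero link in $C^\infty[0,1]$. For a uniform factor, the maximal Sharpe ratio $S$ satisfies

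$$1+S^2=\prod_s\left|1+\frac1s\right|^2 .$$

Fourth, non-real powers are rich enough to restore universality. Every continuous factor model with an atomless risk-neutral measure has an exact HFL representation built from them, in which the same measure prices all loadings in $(0,1]$.

Our paper belongs to the literature on arbitrage in large markets (Ross 1976; Kreps 1981; Chamberlain and Rothschild 1983; Hansen and Richard 1987; Hansen and Jagannathan 1991), from which we take our definitions. Bansal and Viswanathan (1993) allow the pricing kernel to be non-linear in factors. Liu, Wang, Xu, and Zhang (2026) start from a discount factor and apply the Kolmogorov-Arnold theorem to expected returns. Closer in spirit are results showing that a convenient statistical specification is inconsistent with no arbitrage, such as Filipović (1999) on Nelson-Siegel curves and Rogers and Tehranchi (2010) on parallel shifts of implied volatility. We know of no such analysis of model (1).

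Our tools are classical. For a uniform factor, the description of the payoff space is a form of the Beurling-Lax theorem (Beurling 1949; Lax 1959; see also Douglas, Shapiro, and Shields 1970). The product above comes from the distance formula behind the Müntz-Szász theorem (Szász 1916). We add the determination of which payoff spaces contain an arbitrage and the extension to other factor distributions. Our representation theorem uses a sum of two Kronecker sets, a device of Varopoulos (1967). Kahane (1975) connected such thin sets with Kolmogorov's theorem. Log-periodic power laws are familiar from work on discrete scale invariance (Sornette 1998).

Section 2 sets up the market. Section 3 treats polynomial links, and Section 4 derives cross-sectional restrictions for general links. Section 5 contains the classification, Section 6 the representation theorem, and Section 7 further results. Proofs are in the Appendix.

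## 2 Motivation and Setup

We consider one period and drop the index $t$. There are countably many assets, with excess returns

$$r_i=h(f\lambda_i)+\varepsilon_i,\qquad i=1,2,\dots$$

The link $h$ is bounded and continuous on $(0,1]$. The factor $f$ is a random variable in $(0,1]$, and by rescaling $h$ we normalize its essential supremum to one. The loadings are fixed numbers in $(0,1]$. Let $\Lambda$ be the set of their subsequential limits in $(0,1]$. We maintain the following assumption.

**Assumption 2.1** (Large Market). *(i) $E[\varepsilon_i\mid f]=0$, $E[\varepsilon_i\varepsilon_j]=0$ for $i\ne j$, and $E[\varepsilon_i^2]\le v<\infty$. (ii) Every $\lambda_i$ belongs to $\Lambda$.*

Part (i) makes the noise diversifiable. Part (ii) holds almost surely when the loadings are i.i.d. draws, and $\Lambda$ is then their support.

Let $\mathcal P$ be the closed linear span of the $r_i$ in $L^2$. Its elements are the zero-cost payoffs. An *arbitrage* is a nonzero $X\in\mathcal P$ with $X\ge0$. The *maximal Sharpe ratio* $S\in[0,\infty]$ is the supremum of $|E[X]|/\mathrm{sd}(X)$ over nonzero $X\in\mathcal P$. A *positive discount factor* is an $m\in L^2$ with $m>0$, $E[m]=1$, and $E[mr_i]=0$ for all $i$. If one exists, there is no arbitrage.

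The noise plays no role in these notions. Let $L^2(f)$ be the space of square-integrable real functions of $f$, and put

$$\mathcal M=\overline{\mathrm{span}}\{h(f\lambda):\lambda\in\Lambda\}\subset L^2(f).$$

Averaging $r_i$ along a subsequence with $\lambda_i\to\lambda$ shows that $\mathcal M\subset\mathcal P$. In the other direction, the map $X\mapsto E[X\mid f]$ sends $\mathcal P$ into $\mathcal M$. It preserves positivity and means, and it does not increase the distance to the constant 1. Finally, $\min_tE[(1-tX)^2]=(1+E[X]^2/\mathrm{Var}(X))^{-1}$ for $X\neq0$. These facts give the following standard reduction.

**Lemma 2.1.** *There is an arbitrage if and only if $\mathcal M$ contains one. There is a positive discount factor if and only if some strictly positive element of $L^2(f)$ is orthogonal to $\mathcal M$. Moreover, $1+S^2=\mathrm{dist}(1,\mathcal M)^{-2}$.*

**Remark** (The Cross-Sectional Test). BCLT test the equation $E[r_i]=E[h(f\lambda_i)]$. It holds in model (1) for every link, so it does not distinguish links that admit arbitrage from those that do not. ∎

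## 3 Polynomial Links

In this section, we study the links that BCLT estimate. Their Assumption 3.2 implies that $h$ is a uniform limit on $[0,1]$ of polynomials whose coefficients lie in a fixed bounded interval. We call such a link *sieve-regular*.

**Theorem 3.1** (Polynomial Arbitrage). *Let $f$ have any distribution.*

*(i) Let $h(x)=\sum_{j=0}^Kc_jx^j$ be nonzero, and let $\Lambda$ have at least $K+1$ points. Then $f^j$ is an arbitrage for every $j$ with $c_j\neq0$.*

*(ii) If $\Lambda$ has at most $K$ points, then some link of degree $K$ has a positive discount factor.*

*(iii) If $\Lambda$ has an accumulation point in $[0,1)$, then every nonzero sieve-regular link admits an arbitrage of the form $f^j$.*

The proof is in Appendix A.1. The loadings may lie in an arbitrarily narrow window. For $j\ge1$, the portfolio weights in (i) sum to zero, so the trade does not use the risk-free asset.

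**Remark** (Finitely Many Assets). The arbitrage is a Fama and MacBeth (1973) portfolio. Let $Z$ be the $N\times(K+1)$ matrix with entries $\lambda_i^j$, assumed to have full column rank. The $j$th coefficient in the cross-sectional regression of returns on $Z$ is the zero-cost payoff

$$c_jf^j+e_j,\qquad E[e_j\mid f]=0,\qquad E[e_j^2]\le v\,[(Z^\top Z)^{-1}]_{jj}.$$

For i.i.d. uniform loadings, $Z^\top Z/N$ converges to the Hilbert matrix, whose inverse has first entry $(K+1)^2$. The intercept portfolio then has an absolute Sharpe ratio of at least $(1+o(1))|h(0)|\sqrt{N/v}/(K+1)$. ∎

## 4 Cross-Sectional Restrictions

In this section, the link is arbitrary. For $\xi\in L^2(f)$, define the *exposure*

$$\beta_\xi(\lambda)=E[\xi\,h(f\lambda)],$$

so that $\beta_\xi(\lambda_i)=E[\xi r_i]$. Taking $\xi=1$ gives risk premia. Taking $\xi=(R-E[R])/\mathrm{Var}(R)$, for a diversified index $R\in L^2(f)$, gives betas on that index. Let $F$ be the support of $f$ in $(0,1]$.

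**Theorem 4.1** (Mirror Portfolios). *Suppose that $cF\subset\Lambda$ for some $c\in(0,1]$. Then $\beta_\xi(cf)$ is a zero-cost payoff for every $\xi\in L^2(f)$. Consequently:*

*(i) If there is no arbitrage, then $\beta_\xi$ either vanishes on $cF$ or takes both signs there.*

*(ii) If $S<\infty$, then $|E[\beta_\xi(cf)]|\le S\cdot\mathrm{sd}(\beta_\xi(cf))$.*

The theorem rests on the symmetry of $h(f\lambda)$ between states and assets. Match each state $x$ with the asset whose loading is $cx$, and hold that asset in proportion to the probability of $x$. In state $y$, this portfolio pays $E[h(y\cdot cf)]$, which is the risk premium of the asset matched with $y$.

Part (ii) shows that the restriction is quantitatively strong. Weight the assets so that their loadings are distributed as $cf$. If their betas have, say, mean 1 and standard deviation 0.3, then the market offers a Sharpe ratio above 3.3 per period.

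The next theorem shows that the support condition is sharp.

**Theorem 4.2** (Dispersion Threshold). *Let $0<a<b<1$ and $\Lambda=[b,1]$. Let $f$ have support $[a,1]$ and a density bounded away from zero there. Fix a nonzero $\xi\in L^2(f)$. Then the exposures $\beta_\xi$ generated by links with a positive discount factor are uniformly dense in $C[b,1]$.*

Both theorems are proved in Appendix A.2. For such a factor and $\Lambda=[b,1]$, an arbitrage-free model with strictly positive premia therefore exists if and only if $b>a$.

## 5 Arbitrage-Free Links

### 5.1 Classification

We now let the loadings fill the parameter space of BCLT and determine all arbitrage-free links.

A *spectrum* is a finite or countable multiset $\Sigma$ in $\{s\in\mathbb C:\mathrm{Re}\,s\ge0\}$ that is invariant under conjugation and satisfies

$$\sum_{s\in\Sigma}\frac{1+\mathrm{Re}\,s}{1+|s|^2}<\infty.\tag{2}$$

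Let $\mathcal E(\Sigma)$ be the closed span, in complex $L^2(0,1)$, of the functions $x^s(\log x)^p$, where $s\in\Sigma$ and $p\geq0$ is an integer smaller than the multiplicity of $s$. We call $h$ a *log-periodic series* if $h\in\mathcal E(\Sigma)$ for a spectrum with no real point. A simple pair $\sigma\pm\mathrm i\omega$ contributes the functions $x^\sigma\cos(\omega\log x+\theta)$.

**Assumption 5.1** (Full Support). *(i) $\Lambda=(0,1]$. (ii) $E[f^{-\delta}]<\infty$ for some $\delta>0$. (iii) The factor has a density of at least $cx^\gamma$ on $(0,1]$, for some $c>0$ and $\gamma\ge0$.*

Parts (ii) and (iii) hold, for example, for every beta distribution. The following theorem is our main result.

**Theorem 5.1** (Classification). *Under Assumption 5.1, the following are equivalent.*

*(a) There is no arbitrage.*

*(b) No power claim $f^s$ with $s\ge0$, and no digital claim $1\{f>x\}$ with $x<1$, is a zero-cost payoff.*

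*(c) The link $h$ is a log-periodic series.*

*The implications (a) ⇒ (b) ⇒ (c) do not require Assumption 5.1(iii).*

The proof is in Appendix A.4. Condition (c) does not involve the distribution of the factor. It is necessary even for discrete or singular factors, provided that they have a negative moment.

**Corollary 5.1** (Smooth Links). *Under Assumption 5.1(i)–(ii), every nonzero $h\in C^\infty[0,1]$ admits arbitrage.*

Oscillation alone is thus not enough. The link $e^{-1/x}\sin(1/x)$ changes sign infinitely often, but it admits arbitrage.

### 5.2 The maximal Sharpe ratio

If $h\in\mathcal E(\Sigma)$ for some spectrum, with or without real points, then there is a smallest such spectrum (Lemma A.1). We denote it by $\Sigma_h$. For a finite sum of powers, it is the set of exponents with nonzero coefficients.

**Theorem 5.2** (Sharpe Ratio). *Let $\Lambda=(0,1]$, let $f$ be uniform, and let $h\in\mathcal E(\Sigma)$ for some spectrum $\Sigma$. Then*

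$$1+S^2=\prod_{s\in\Sigma_h}\left|1+\frac1s\right|^2,\tag{3}$$

*where the product is infinite if $0\in\Sigma_h$.*

The Sharpe ratio depends on the exponents alone. A quartic has $S=\infty$ unless its intercept is zero. If the intercept is zero and the other coefficients are not, then $S=\sqrt{24}\approx4.9$ per period. Multiplying this quartic by $\cos(\omega\log x)$ removes the arbitrage, but then $S\to\sqrt{624}$ as $\omega\to0$.

A moderate Sharpe ratio requires large exponents. For $h(x)=x^\sigma\cos(\omega\log x)$, equation (3) becomes

$$\sqrt{1+S^2}=1+\frac{2\sigma+1}{\sigma^2+\omega^2}.$$

With $\sigma=1$, the bound $S\le0.3$ forces $|\omega|>8$.

## 6 An Arbitrage-Free Representation

BCLT start from the general model $r_i=g(x,z_i)+\varepsilon_i$, with factors $x\in[0,1]^k$ and loadings $z_i\in[0,1]^d$. They reduce it to (1) by a theorem of Schmidt-Hieber (2021). That reduction says nothing about loadings outside a Cantor set, and by Theorem 3.1 polynomial approximation introduces arbitrage even inside it. The following representation avoids both problems.

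**Theorem 6.1** (Representation). *There are Borel maps $\phi:[0,1]^k\to(0,1]$ and $\psi:[0,1]^d\to(0,1]$ with the following property. Let $Q$ be an atomless probability measure on $[0,1]^k$. Let $g$ be continuous, with $\int g(x,z)\,Q(dx)=0$ for all $z$. Then there is an $h\in C[0,1]$ such that*

$$g(x,z)=h(\phi(x)\psi(z))\quad\text{for all }x,z,$$

$$\int h(\phi(x)\lambda)\,Q(dx)=0\quad\text{for all }\lambda\in(0,1].\tag{4}$$

*Moreover, $h$ is a uniform limit of finite combinations of functions $y^\sigma\cos(\omega\log y+\theta)$ with $\sigma>0$ and $\omega\neq0$, each of which satisfies (4).*

The proof is in Appendix A.5. Take $Q$ to be the risk-neutral measure given by a positive discount factor of the original model. The same discount factor then prices every loading, both for $h$ and for each of its finite approximations. There is no conflict with Theorem 4.1. The original assets occupy a thin set of loadings, and the required changes of sign can occur elsewhere.

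## 7 Additional Results

### 7.1 Positive discount factors

With infinitely many assets, absence of arbitrage need not imply that a positive discount factor exists (Kreps 1981). In the HFL model, the gap depends on the frequencies.

**Theorem 7.1** (Positive Discount Factors). *Let $\Lambda=(0,1]$, and let $f$ have a density bounded above and away from zero on $(0,1]$. Let $h$ be a log-periodic series with $\Sigma_h=\{\sigma_j\pm\mathrm i\omega_j\}$, listed with multiplicity and with $\omega_j>0$.*

*(i) If $\sum_j1/\omega_j<\infty$, there is a bounded positive discount factor.*

*(ii) Suppose that the intervals $[\sigma_j-2\omega_j,\sigma_j+2\omega_j]$ are disjoint subsets of $[1,\infty)$. Then a positive discount factor exists only if $\sum_j1/\omega_j<\infty$.*

The proof is in Appendix A.6. Part (i) covers every finite spectrum. By contrast, the link

$$h(x)=\cos(\log x)\sum_{j\ge3}2^{-j}x^{2^j}$$

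admits no arbitrage and has a finite Sharpe ratio, but it has no positive discount factor.

We do not have a criterion for positive discount factors that covers all infinite spectra. It would require describing the zeros of Laplace transforms of positive measures on a half-line. Katkova and Vishnyakova (2001) study that problem for entire transforms, and obstructions from zeros near the real axis are known in that setting.

### 7.2 Unbounded factors

The problem can be much harder outside our setting. Take $f=1/U$ with $U$ uniform, $h(y)=\lfloor y\rfloor$, all loadings in $(0,1]$, and no noise. A portfolio has finite variance exactly when $\sum_iw_i\lambda_i=0$. It then pays $-\sum_iw_i\{\lambda_i/U\}$, where braces denote the fractional part. The Nyman-Beurling criterion states that these functions approximate 1 in $L^2$ if and only if the Riemann hypothesis holds (Beurling 1955). Sharpe ratios in this market are therefore unbounded if and only if that hypothesis is true.

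## 8 Conclusion

Absence of arbitrage places strong restrictions on the HFL model. It rules out polynomial links, and it rules out positive premia and positive betas whenever the loadings are as dispersed as the factor. Under full support, it leaves exactly the log-periodic series. Non-real powers are nevertheless enough to represent every continuous factor model with an atomless risk-neutral measure.

Our results concern the model, and we have not measured the implied arbitrage in the data of BCLT. The regression portfolios of Section 3 and the inequality in Theorem 4.1(ii) offer two ways to do so. If the model is to be used for pricing, Theorems 5.2 and 6.1 suggest replacing the polynomial sieve with a log-periodic one whose exponents respect a bound on the Sharpe ratio.

## Appendix

We write $\mathcal M^\perp$ for the orthogonal complement of $\mathcal M$ in $L^2(f)$. An element of $L^2(f)$ belongs to $\mathcal M$ exactly when it is orthogonal to $\mathcal M^\perp$. Zeros and poles are counted with multiplicity.

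### A.1 Proof of Theorem 3.1

(i) Take distinct points $\ell_0,\dots,\ell_K\in\Lambda$. Their Vandermonde matrix is invertible, so there are weights with $\sum_nw_n\ell_n^p=1\{p=j\}$ for $p=0,\dots,K$. Then $\sum_nw_nh(f\ell_n)=c_jf^j$, and $f^j>0$.

(ii) Let $\sum_jp_j\lambda^j$ be a polynomial of degree $K$ that vanishes on $\Lambda$. Let $m\in L^2(f)$ be strictly positive with mean one. Setting $c_j=p_j/E[mf^j]$ gives $E[mh(f\lambda)]=0$ on $\Lambda$.

(iii) By a diagonal argument, the coefficients of the approximating polynomials converge along a subsequence to a bounded sequence $(c_j)$. Dominated convergence gives $h(x)=\sum_jc_jx^j$ for $x<1$. Since $h$ is continuous and nonzero, some $c_j$ is nonzero. For $m\in\mathcal M^\perp$, the power series $\sum_jc_jE[mf^j]\lambda^j$ converges in the unit disc and vanishes on $\Lambda\cap(0,1)$. This set accumulates inside the disc, so all the coefficients vanish. Hence $f^j\in\mathcal M$ whenever $c_j\neq0$. ∎

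### A.2 Proofs of Theorems 4.1 and 4.2

*Theorem 4.1.* The function $\beta_\xi$ is bounded and continuous. Let $f'$ be an independent copy of $f$. For $m\in\mathcal M^\perp$, Fubini's theorem gives

$$E[m(f)\beta_\xi(cf)]=E\Big[\xi(f')\,E\big[m(f)h(f\cdot cf')\mid f'\big]\Big]=0,$$

because $cf'\in\Lambda$ almost surely. Thus $\beta_\xi(cf)\in\mathcal M$, and (ii) follows from the definition of $S$. If $\beta_\xi$ is not identically zero on $cF$, then by continuity $\beta_\xi(cf)\neq0$ with positive probability. If in addition it does not take both signs on $cF$, then one of $\pm\beta_\xi(cf)$ is an arbitrage. This proves (i). ∎

*Theorem 4.2.* The entire function $\Xi(s)=E[\xi f^s]$ is not identically zero, by uniqueness of Laplace transforms. Choose $\sigma>0$ such that it has no zero with real part $\sigma$. Put $L=\log(1/a)$ and $s_j=\sigma+2\pi\mathrm ij/L$.

Let $Q$ have density proportional to $x^{-\sigma-1}$ on $[a,1]$. Its density $m$ with respect to the law of $f$ is bounded and positive. For $j\neq0$, the moment $E[mf^{s_j}]$ is proportional to $\int_0^Le^{-2\pi\mathrm iju/L}du=0$.

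Fix a target $\beta\in C[b,1]$. Since $\log(1/b)<L$, the function $u\mapsto e^{\sigma u}\beta(e^{-u})$ on $[0,\log(1/b)]$ extends to a continuous $L$-periodic function with mean zero. By Fejér's theorem, the extension is a uniform limit of real sums $\sum_{0<|j|\le J}d_je^{-2\pi\mathrm iju/L}$. For such a sum, set

$$h(x)=\sum_{0<|j|\le J}\frac{d_j}{\Xi(s_j)}x^{s_j}.$$

This link is real, $m$ is a positive discount factor for it, and $\beta_\xi(\lambda)=\sum_jd_j\lambda^{s_j}$. These exposures converge uniformly to $\beta$ on $[b,1]$. ∎

### A.3 Two lemmas

For $\kappa>0$, let $\mathcal H_\kappa$ be the complex space $L^2((0,1],x^{2\kappa-1}dx)$. Let $\mathcal E_\kappa(\Sigma)$ be the closed span in $\mathcal H_\kappa$ of the functions that generate $\mathcal E(\Sigma)$. Then $\mathcal E_{1/2}=\mathcal E$, and $\mathcal E_\kappa(\Sigma)\subset\mathcal E_{\kappa'}(\Sigma)$ for $\kappa\le\kappa'$. Define the Mellin transform

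$$\varphi^*(s)=\int_0^1\varphi(x)x^{-s-1}dx.$$

Let $H^2_-$ and $H^2_+$ be the Hardy spaces of the half-planes to the left and right of the line $\mathrm{Re}\,s=-\kappa$. We identify their elements with boundary values and give the line the measure $dy/2\pi$. We use the following classical facts.

**(F1)** (Paley-Wiener.) The map $\varphi\mapsto\varphi^*$ is an isometry of $\mathcal H_\kappa$ onto $H^2_-$. On the line, $H^2_+$ is both the orthogonal complement and the complex conjugate of $H^2_-$. If the Laplace transform $M$ of a finite signed measure on $[0,\infty)$ is such that $e^{\tau s}M(s)$ is bounded for $\mathrm{Re}\,s>0$, then the measure vanishes on $[0,\tau)$.

**(F2)** (Garnett 1981, Chapter II.) A multiset in $\{\mathrm{Re}\,s\ge0\}$ satisfies the Blaschke condition of the half-plane $\mathrm{Re}\,s>-\kappa$ exactly when (2) holds. The zeros of a nonzero bounded analytic function satisfy the Blaschke condition. If an element of $H^2_+$ vanishes at the zeros of a Blaschke product, then the quotient is in $H^2_+$.

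**(F3)** (Garnett 1981, Chapter II.) A nonzero bounded analytic function on $\mathrm{Re}\,s>-\kappa$ that extends analytically across the line is the product of a Blaschke product, a factor $e^{-\tau(s+\kappa)}$ with $\tau\ge0$, and an outer function. The quotient of an element of $H^2_+$ by an outer function is in $H^2_+$ if its boundary values are square-integrable.

**(F4)** (Landau's theorem; Widder 1941, Chapter II.) If the Laplace transform of a nonnegative function has a finite abscissa of convergence, then it is singular at that real point.

**Lemma A.1.** *Let $\Sigma$ be a spectrum, let $B$ be the Blaschke product on $\mathrm{Re}\,s>-\kappa$ with zeros $\Sigma$, and let $\varphi\in\mathcal H_\kappa$ be real.*

*(i) $\varphi\in\mathcal E_\kappa(\Sigma)$ if and only if $B\varphi^*\in H^2_+$ on the line.*

*(ii) In that case, $\varphi^*$ extends meromorphically to $\mathbb C$, its poles form a spectrum $\Sigma_\varphi\subset\Sigma$, and $\varphi\in\mathcal E_\kappa(\Sigma_\varphi)$. In particular, $\varphi=0$ if there are no poles.*

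*(iii) In $L^2(0,1)$, $\mathrm{dist}(1,\mathcal E(\Sigma))=\prod_{s\in\Sigma}|s/(1+s)|$.*

*Proof.* (i) For $\chi\in\mathcal H_\kappa$, put $Y(s)=\langle x^s,\chi\rangle$. On the line, $Y=\overline{\chi^*}$, so $\chi\mapsto Y$ is a norm-preserving bijection onto $H^2_+$. Since $Y^{(p)}(s)=\langle x^s(\log x)^p,\chi\rangle$, we have $\chi\perp\mathcal E_\kappa(\Sigma)$ exactly when $Y\in BH^2_+$. Also, $\langle\varphi,\chi\rangle=\int\varphi^*Y\,dy/2\pi$. Hence $\varphi\in\mathcal E_\kappa(\Sigma)$ exactly when $\int B\varphi^*Y_1\,dy=0$ for all $Y_1\in H^2_+$. By (F1), this means that $B\varphi^*\in H^2_+$.

(ii) Let $\varphi_n\to\varphi$ be finite combinations of the generators. The transform of $x^w(-\log x)^p$ is $p!/(w-s)^{p+1}$. Thus $\varphi_n^*$ is rational with poles in $\Sigma$, and $B\varphi_n^*\in H^2_+$. Since $|B|=1$ on the line, $\varphi_n^*$ converges in $H^2_-$ and $B\varphi_n^*$ converges in $H^2_+$.

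The zeros of $B$ have no finite accumulation point, so $|B|\ge1/2$ near any given point of the line. Hardy norms control area integrals over bounded sets. Therefore $\varphi_n^*$ converges in $L^2$ on a small disc around that point, and hence locally uniformly there. The limit is a meromorphic continuation of $\varphi^*$ with poles $\Sigma_\varphi\subset\Sigma$. These are symmetric under conjugation because $\varphi$ is real.

The function $B\varphi^*$ vanishes on $\Sigma\setminus\Sigma_\varphi$. Dividing out these zeros by (F2) and applying (i) gives $\varphi\in\mathcal E_\kappa(\Sigma_\varphi)$.

(iii) Take $\kappa=1/2$. The distance is the supremum of $|\langle1,\chi\rangle|=|Y(0)|$ over unit vectors $Y=BY_1$. The supremum of $|Y_1(0)|$ over unit vectors is $\|1\|=1$, so the distance is $|B(0)|$. The factor of $B$ with zero $w$ has modulus $|s-w|/|s+1+\bar w|$, which gives the formula. ∎

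**Lemma A.2.** *Let $\Lambda=(0,1]$ and $E[f^{-4\kappa}]<\infty$. Let $m\in\mathcal M^\perp$ be nonzero, and put $M(s)=E[mf^s]$. Then $M$ is bounded, analytic, and not identically zero on $\mathrm{Re}\,s>-2\kappa$. The transform $h^*$ extends meromorphically to $\mathbb C$, its poles form a spectrum $\Sigma_h$, and $M$ vanishes on $\Sigma_h$. Moreover, $Mh^*\in H^2_+$.*

*Proof.* By the Cauchy-Schwarz inequality, $C=E[|m|f^{-2\kappa}]$ is finite. Together with uniqueness of Laplace transforms, this gives the first claim. Since $h$ is bounded, $h^*$ is analytic for $\mathrm{Re}\,s<0$. For $-2\kappa<\mathrm{Re}\,s<0$, Fubini's theorem gives

$$0=\int_0^1E[mh(f\lambda)]\lambda^{-s-1}d\lambda=E\Big[mf^s\int_0^fh(x)x^{-s-1}dx\Big]=M(s)h^*(s)-G(s),$$

where, substituting $x=fe^u$,

$$G(s)=E\Big[mf^s\int_f^1h(x)x^{-s-1}dx\Big]=\int_0^\infty e^{-su}E\big[mh(fe^u)1\{f\le e^{-u}\}\big]du.$$

The last expectation is at most $C\|h\|_\infty e^{-2\kappa u}$ in absolute value. Thus $G$ is analytic for $\mathrm{Re}\,s>-2\kappa$ and belongs to $H^2_+$. The formula $h^*=G/M$ gives the continuation. Its poles lie in $\mathrm{Re}\,s\ge0$, are symmetric under conjugation, and are zeros of $M$. They satisfy (2) by (F2). ∎

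Since $M^{(p)}(s)=E[mf^s(\log f)^p]$, Lemma A.2 shows that, whenever $\mathcal M^\perp\neq\{0\}$,

$$f^s(\log f)^p\in\mathcal M+\mathrm i\mathcal M\quad\text{for }s\in\Sigma_h\text{ and }p\text{ below its multiplicity}.\tag{5}$$

### A.4 Proofs of the results in Section 5

*Theorem 5.1.* The implication (a) ⇒ (b) is immediate.

For (b) ⇒ (c), choose $\kappa\in(0,1/2]$ with $E[f^{-4\kappa}]<\infty$, and fix $\eta>0$. By (b), some $m\in\mathcal M^\perp$ is not orthogonal to $1\{f>e^{-\eta}\}$. Lemma A.2 applies to this $m$. By (5) and (b), the spectrum $\Sigma_h$ has no real point. It remains to show that $h\in\mathcal E(\Sigma_h)$.

Let $B$ be the Blaschke product with zeros $\Sigma_h$, which does not depend on $m$. By (F3),

$$M=BB_1e^{-\tau(s+\kappa)}O,$$

where $B_1$ is a Blaschke product and $O$ is a bounded outer function. By (F1), $m=0$ almost surely on $\{f>e^{-\tau}\}$. Our choice of $m$ therefore forces $\tau<\eta$.

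The function $Bh^*$ is analytic on the half-plane, so $Mh^*$ vanishes at the zeros of $B_1$. By (F2), $Mh^*/B_1\in H^2_+$. Now

$$e^{-\tau(s+\kappa)}Bh^*=\frac{Mh^*/B_1}{O}.$$

On the line, the left side has modulus $|h^*|$, which is square-integrable because $h\in\mathcal H_\kappa$. By (F3), the left side belongs to $H^2_+$.

Let $\eta\to0$, so that $\tau\to0$. Dominated convergence on the line gives $Bh^*\in H^2_+$. By Lemma A.1(i), $h\in\mathcal E_\kappa(\Sigma_h)\subset\mathcal E(\Sigma_h)$.

For (c) ⇒ (a), let $h\in\mathcal E(\Sigma)$, where $\Sigma$ has no real point. For $\lambda\in(0,1]$, the map $\varphi\mapsto\varphi(\lambda\,\cdot)$ is bounded on $L^2(0,1)$ and preserves the span of the generators. Hence

$$h(\lambda\,\cdot)\in\mathcal E(\Sigma)\quad\text{for all }\lambda\in(0,1].\tag{6}$$

Put $\kappa=(\gamma+1)/2\geq1/2$. By Assumption 5.1(iii), convergence in $L^2(f)$ implies convergence in $\mathcal H_\kappa$. Thus $\varphi\in\mathcal E_\kappa(\Sigma)$ whenever $\varphi(f)\in\mathcal M$.

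Suppose that such a $\varphi$ is nonnegative. By Lemma A.1(ii), the transform $\varphi^*(s)=\int_0^\infty\varphi(e^{-u})e^{su}du$ has a meromorphic continuation with no real singularity. By (F4), the integral converges for all $s$, so there are no poles at all. Lemma A.1(ii) gives $\varphi=0$. By Lemma 2.1, there is no arbitrage. ∎

*Corollary 5.1.* By Taylor's formula, for every $n$ the function

$$h^*(s)-\sum_{j<n}\frac{h^{(j)}(0)}{j!\,(j-s)}$$

is analytic for $\mathrm{Re}\,s<n$. All poles of $h^*$ are therefore real. If there is no arbitrage, Theorem 5.1 and Lemma A.1(ii) show that none is real. Hence there are no poles, and $h=0$. ∎

*Theorem 5.2.* By Lemma A.1(ii), $h\in\mathcal E(\Sigma_h)$. The argument for (6) applies to any spectrum, so $\mathcal M\subset\mathcal E(\Sigma_h)$. The latter is a proper subspace of $L^2(0,1)$, because its orthogonal complement corresponds to $BH^2_+$. Thus $\mathcal M^\perp\neq\{0\}$.

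Lemma A.2 applies with $\kappa=1/8$, and (5) gives $\mathcal M+\mathrm i\mathcal M=\mathcal E(\Sigma_h)$. Equation (3) now follows from Lemmas 2.1 and A.1(iii). ∎

### A.5 Proof of Theorem 6.1

A compact set in $\mathbb R$ is a *Kronecker set* if every continuous function of modulus one on it is a uniform limit of characters $e^{\mathrm i\omega u}$. There is a Kronecker set homeomorphic to the Cantor set (Rudin 1962, Theorem 5.2.2). Passing to a clopen piece and dilating, we may place it in $(0,1]$. Split it into two disjoint nonempty clopen sets $A$ and $A'$.

Both pieces are Cantor sets, so there are continuous surjections $X:A\to[0,1]^k$ and $Z:A'\to[0,1]^d$. The maps $a(x)=\min X^{-1}(x)$ and $b(z)=\min Z^{-1}(z)$ are one-to-one and lower semicontinuous. Set $\phi=e^{-a}$ and $\psi=e^{-b}$.

Given $Q$, let $\nu$ be the image of the measure $\phi(x)Q(dx)$ under $a$. It is a nonzero, finite, atomless measure on $A$. Put

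$$M(s)=\int\phi^s\,dQ=\int e^{-(s-1)a}\,\nu(da).$$

Let $\mathcal S$ consist of the real parts of finite combinations of powers $y^s$ with $M(s)=0$ and $\mathrm{Re}\,s>0$. These exponents are non-real, because $M$ is positive on $\mathbb R$. Every element of $\mathcal S$ is continuous on $[0,1]$ and satisfies (4).

Let $\mathcal G$ be the space of continuous real functions $G$ on $A\times A'$ with $\int G(a,b)\,\nu(da)=0$ for every $b$. It contains

$$G_0(a,b)=e^{a+b}g(X(a),Z(b)).$$

For $p\in\mathcal S$, it also contains $(Tp)(a,b)=e^{a+b}p(e^{-a-b})$. It suffices to prove the following claim.

**Claim.** *For $G\in\mathcal G$ with $\|G\|_\infty\le1$, there is a $p\in\mathcal S$ with $\|p\|_\infty\le2$ and $\|G-Tp\|_\infty\le1/2$.*

Indeed, applying the claim to the successive rescaled residuals of $G_0$ produces a uniformly convergent series of elements of $\mathcal S$. Its sum $h$ satisfies $Th=G_0$ and (4). Evaluating $Th=G_0$ at $(a(x),b(z))$ gives the representation.

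*Step 1: Discretization.* By uniform continuity, there is a partition of $A'$ into clopen sets $A'_1,\dots,A'_J$, with points $b_r\in A'_r$, such that $G_r=G(\cdot,b_r)$ is uniformly within $1/8$ of $G(\cdot,b)$ for $b\in A'_r$.

If some $G_r$ vanishes $\nu$-almost everywhere, replace it by $(15G_r+\rho)/16$. Here $\rho$ is a continuous function with $|\rho|\le1$ and $\int\rho\,d\nu=0$ that does not vanish $\nu$-almost everywhere. After this change, $|G_r|\le1$, $\int G_r\,d\nu=0$, the measure $G_r\nu$ is nonzero, and $|G-G_r|\le1/4$ on $A\times A'_r$.

*Step 2: Choice of frequencies.* There are continuous functions $e_n:A\to\{-1,1\}$ with $\int e_n\chi\,d\nu\to0$ for every continuous $\chi$. To see this, partition $A$ into finitely many clopen sets of mass at most $2^{-n}$, and assign independent random signs to the cells. The integral has mean square at most $2^{-n}\nu(A)\|\chi\|_\infty^2$. It therefore tends to zero almost surely for all $\chi$ in a countable dense set, and hence for all $\chi$.

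By the Kronecker property, we can choose real numbers $\omega_{rn}$ and $\theta_n$ such that, with uniform error at most $1/n$,

- $e^{\mathrm i\omega_{rn}u}$ equals $G_r+\mathrm ie_n\sqrt{1-G_r^2}$ on $A$ and 1 on $A'$;
- $e^{\mathrm i\theta_nu}$ equals 1 on $A$ and $e^{2\pi\mathrm ir/J}$ on each $A'_r$.

The Fejér kernels $D_r(t)=\big|J^{-1}\sum_{l=0}^{J-1}e^{\mathrm il(t-2\pi r/J)}\big|^2$ are nonnegative, sum to one over $r$, and satisfy $D_r(2\pi r'/J)=1\{r=r'\}$. Define

$$q_n(u)=e^{-u}\sum_{r=1}^JD_r(\theta_nu)\cos(\omega_{rn}u).$$

Then $|q_n|\le1$ on $[0,\infty)$, and $e^{a+b}q_n(a+b)\to G_r(a)$ uniformly on $A\times A'_r$.

*Step 3: Exact pricing.* Expanding the kernels gives

$$q_n(u)=\mathrm{Re}\sum_{r=1}^J\sum_{|l|<J}d_{rl}\,e^{-w_{rln}u},\qquad w_{rln}=1-\mathrm i(\omega_{rn}+l\theta_n),$$

where the $d_{rl}$ do not depend on $n$. For each $r$, $l$, and $\zeta\in\mathbb C$, Step 2 implies that

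$$M(w_{rln}+\zeta)=\int e^{\mathrm i(\omega_{rn}+l\theta_n)a}e^{-\zeta a}\,\nu(da)\longrightarrow\int G_r(a)e^{-\zeta a}\,\nu(da).$$

These entire functions of $\zeta$ are locally uniformly bounded, so the convergence is locally uniform. By Step 1, the limit vanishes at $\zeta=0$ and is not identically zero. Hurwitz's theorem gives $\zeta_{rln}\to0$ with $M(w_{rln}+\zeta_{rln})=0$ for large $n$. Thus, for large $n$,

$$p_n(y)=\mathrm{Re}\sum_{r,l}d_{rl}\,y^{w_{rln}+\zeta_{rln}}\in\mathcal S.$$

When $\mathrm{Re}\,w=1$, we have $|y^{w+\zeta}-y^w|=y|y^\zeta-1|$, which tends to zero uniformly on $(0,1]$ as $\zeta\to0$. Hence $p_n(e^{-u})-q_n(u)\to0$ uniformly on $[0,\infty)$, and $p_n$ satisfies the claim for large $n$. ∎

### A.6 Proof of Theorem 7.1

(i) Put $\ell_j=\pi/\omega_j$. Let $\eta_j\in\{0,1\}$ be independent with $P(\eta_j=1)/P(\eta_j=0)=e^{\sigma_j\ell_j}$, and let $W=\exp(-\sum_j\ell_j\eta_j)$. Since $\sum_j\ell_j<\infty$, the variable $W$ is bounded away from zero and has essential supremum one.

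Let $U$ be uniform and independent of $W$. The density of $UW$ is $q(x)=E[W^{-1}1\{W>x\}]$, which is bounded and strictly positive on $(0,1)$. Moreover,

$$\int_0^1x^sq(x)\,dx=\frac1{1+s}\prod_j\frac{1+e^{(\sigma_j-s)\ell_j}}{1+e^{\sigma_j\ell_j}}.$$

The $j$th factor vanishes at $\sigma_j\pm\mathrm i\omega_j$, and every tail of the product is entire. Hence $q$ is orthogonal to $\mathcal E(\Sigma_h)$, and by (6) to every $h(\lambda\,\cdot)$. Dividing $q$ by the density of $f$ gives the discount factor.

(ii) By Lemma 2.1, we may take the discount factor $m$ in $\mathcal M^\perp$. By Lemma A.2, $M(s)=E[mf^s]$ vanishes on $\Sigma_h$. Since $m>0$, the function $\Psi=\log M$ is smooth, convex, and nonincreasing on $(0,\infty)$, and $|M(s)|\le M(\mathrm{Re}\,s)$. Put

$$\Delta_j=\Psi'(\sigma_j+2\omega_j)-\Psi'(\sigma_j-2\omega_j),\qquad N_j(\zeta)=M(\sigma_j+\zeta)\,e^{-\Psi(\sigma_j)-\Psi'(\sigma_j)\zeta}.$$

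Then $N_j(0)=1$ and $N_j(\pm\mathrm i\omega_j)=0$. By convexity, $\log|N_j(\zeta)|\le2\omega_j\Delta_j$ for $|\zeta|\le2\omega_j$. Jensen's formula on this disc gives $2\log2\le2\omega_j\Delta_j$. The intervals are disjoint subsets of $[1,\infty)$, so

$$\log2\,\sum_j\frac1{\omega_j}\le\sum_j\Delta_j\le-\Psi'(1)<\infty.\qquad∎$$
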